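# Limits to the power of optimal-transport tests of incomplete models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Henry test incomplete models with an optimal-transport statistic. Their test controls size in finite samples and is maximally consistent against infinitely exchangeable alternatives. We show that this optimality does not extend to local alternatives or to required sample sizes, whatever the transport cost. Our main bounds concern two models without covariates, in which a latent vector in dimension $d$ bounds the outcome from above. They hold for every cost that vanishes on compatible pairs, provided the reference sample is root-$n$ accurate and the critical value does not depend on the outcomes. With binary outcomes, we exhibit $d$ fixed alternatives of which a transport test detects only $O(\log n)$, whereas a Bonferroni test detects all of them with $O(\log d)$ observations. With continuous outcomes and $d\ge3$, the best detection rate of transport tests along a parametric family of alternatives is exactly $n^{-1/d}$, whereas a test with the same size guarantee attains $n^{-1/2}$. We also bound the loss from matching on covariates. In Li and Henry's interval regression, with uniform covariates and a rounding selection mechanism, their recommended test has rate exactly $n^{-2/9}$.

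*Keywords*: Incomplete models, optimal transport, local power, moment inequalities, curse of dimensionality.

*JEL codes*: C12, C15, C57

## Introduction

In this paper, we ask how much power an optimal-transport test of an incomplete model can have. An incomplete model predicts a set of outcomes and does not say how one of them is selected. Its empirical content is a large collection of moment inequalities (Beresteanu, Molchanov and Molinari, 2011; Galichon and Henry, 2011). Li and Henry (2026), hereafter LH, replace this collection with a single transport problem between the observations and a reference sample of latent variables. Their test controls size in finite samples under every selection mechanism. It is also *maximally consistent*: it consistently rejects each infinitely exchangeable process that some valid test consistently rejects.

LH leave local alternatives open. They also give the analyst much freedom in the choice of transport cost, which they call the discrepancy. One might therefore hope that a well-chosen discrepancy turns maximal consistency into a guarantee on rates. We show that none does. The discrepancy may be discontinuous or unbounded, change with the sample size, and be designed with knowledge of our family of alternatives.

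Our two main results concern models without covariates, in which the outcome is at most a latent vector in dimension $d$. The alternatives are i.i.d., and are generated by the model itself at another parameter value. We require, as in LH, a critical value that does not depend on the observed outcomes. We also require a root-$n$ accurate reference sample.

The first result has $d$ binary outcomes and $d$ alternatives. Each alternative violates a marginal inequality by a constant $a<1/8$. A transport test can detect only $O(\log n)$ of these alternatives, so detecting them all takes a sample of size exponential in $d$. For small $a$ and high power, the exponent approaches that of our upper bound, which has order $2^d$. A Bonferroni test needs $O(\log d)$ observations.

The second result has continuous outcomes, $d\ge3$, and a scalar parameter. For most selection mechanisms in a $d$-dimensional family, every transport test has power barely above its level at a small multiple of $n^{-1/d}$ from the null. The binary discrepancy attains this rate. A Kolmogorov–Smirnov test with the same size guarantee attains $n^{-1/2}$.

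We then turn to matching on covariates, with an i.i.d. reference sample. Take any model with a nondegenerate moment inequality and $d\ge3$ covariates with bounded density on the unit cube. Under a symmetry condition on the discrepancy, the test accepts samples that violate an unconditional moment inequality by order $n^{-1/d}$. Finally, we find the exact rate of the recommended procedure in a uniform design for the running example of LH. It is $n^{-2/9}$, where $n^{-1/2}$ is attainable.

The transport formulation of incomplete models originates in Galichon and Henry (2006) and Ekeland, Galichon and Henry (2010). Kaido and Zhang (2019) study the optimality and local power of likelihood-ratio tests in these models. Bugni, Canay and Kim (2026) give power guarantees for permutation tests based on a chosen collection of inequalities. The competitors we use are elementary relatives of these tests, and of those in Andrews and Shi (2013) and Chernozhukov, Chetverikov and Kato (2019). Closest to our work in purpose is Armstrong (2018), who shows that Cramér–von Mises statistics lose power at a polynomial rate in conditional moment inequality models.

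For a given metric, the slow convergence of empirical transport costs is classical (Dudley, 1969). Niles-Weed and Rigollet (2022) and Kato and Wang (2026) give minimax bounds for estimating such costs. These results do not answer our question, because an exact critical value absorbs bias and our alternatives are parametric. Indeed, tests based on transport ranks can have positive Pitman efficiency (Deb, Bhattacharya and Sen, 2021), although several tests based on geometric graphs have none (Bhattacharya, 2019). We know of no earlier power bound for these tests that holds for all transport costs at once.

Our method is an exchange argument, which reduces power to the mass that an optimal plan carries across a boundary. This quantity is a form of the crossing number of Chazelle and Welzl (1989). To bound it, we adapt their grid argument, Dudley's quantization argument, and the sphere-covering bound of coding theory.

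#### Notation and preliminaries

Inequalities between vectors hold coordinatewise, and $e_k$ is the $k$th unit vector. We write $|A|$ for the cardinality of a set of indices and for the Lebesgue measure of a subset of $\mathbb R^d$. The binary entropy is $h(\rho)=-\rho\log_2\rho-(1-\rho)\log_2(1-\rho)$, and $\Phi$ is the standard normal distribution function. The level $\alpha\in(0,1)$ is fixed. The constant $C$ may change from line to line.

#### Overview

Section 1 defines transport tests and introduces the examples. Section 2 gives the bounds for arbitrary discrepancies. Section 3 treats covariates. Proofs are in appendix A, and supporting lemmas in appendix B.

## 1. Theoretical framework

### 1.1. Structural model and transport tests

We observe outcomes $Y_j$ and covariates $X_j$, $j\le n$. Latent variables $U_j$ are i.i.d. with known distribution $Q_U$, and independent of the covariates. The model requires $Y_j\in G(U_j,X_j;\theta)$, where $G$ is a nonempty set of predictions. Selection from these sets may depend arbitrarily on the whole sample.

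Throughout, $\theta$ is the tested value, which we often omit from the notation, and $\theta_0$ is the true value. A test is *valid* if it rejects with probability at most $\alpha$ under $\theta$, for every selection mechanism.

A *discrepancy* is a Borel function $\delta((u,x),(y,x'))\in[0,\infty)$ that vanishes when $x=x'$ and $y\in G(u,x)$. This is weaker than assumption 1 of LH. Given a reference sample $\tilde u_1,\dots,\tilde u_n$, the statistic at an outcome vector $y$ is
$$
T_n(y):=\min_\sigma\frac1n\sum_{j=1}^n\delta\big((\tilde u_{\sigma(j)},X_{\sigma(j)}),(y_j,X_j)\big),
$$
where $\sigma$ ranges over permutations.

Without covariates, we allow any finitely supported reference distribution $\tilde Q$ in place of the empirical distribution of the $\tilde u_i$. This includes the refinement that LH propose for discrete outcomes. A *plan* is then a list of probability measures $\kappa_1,\dots,\kappa_n$ with average $\tilde Q$, and
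$$
T_n(y):=\min_\kappa\frac1n\sum_{j=1}^n\int\delta(u,y_j)\,\kappa_j(du).
$$

Let $\mathcal F$ be generated by the covariates and by the analyst's simulation draws, which are independent of the data.

**Definition 1** (Transport test). A transport test rejects when $T_n(Y)>c$. The discrepancy, the reference and the critical value $c$ may depend on $n$, $\theta$ and $\mathcal F$. The test must be valid conditionally on $\mathcal F$.

The *exact* critical value of LH is the conditional $1-\alpha$ quantile of
$$
\tilde T_n:=\sup\{T_n(y):\ y_j\in G(U_j',X_j)\text{ for all }j\},
$$
where the $U'_j$ are fresh draws from $Q_U$. Their *parameter-free* critical value is at least as large. Both satisfy definition 1.

### 1.2. Examples

The first two examples have no covariates. The vector $U$ is uniform on $[0,1]^d$, and the model states that
$$
0\le Y\le V,\qquad V:=v(U;\theta). \tag{1}
$$
We write $Q_\theta$ for the distribution of $V$. The *binary discrepancy* is $\delta(u,y)=1\{y\not\le v(u)\}$.

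**Example 1** (Purchases with limited attention). A consumer likes product $k$ if $v_k(U;\theta):=1\{U_k\ge1-\theta_k\}$ equals one. She buys the products that she likes and considers. Her consideration set is unrestricted, so her purchases $Y\in\{0,1\}^d$ satisfy (1). The tested value is $\theta=(1/2,\dots,1/2)$.

**Example 2** (Bids below valuations). A bidder values item $k$ at $v_k(U;\theta):=U_k^{1/\theta}$, where $\theta>0$ is a scalar. As in the first behavioral assumption of Haile and Tamer (2003), her bids $Y\in[0,1]^d$ do not exceed her valuations. The tested value is $\theta=1$.

**Example 3** (Interval regression). This is the running example of LH. We have $Y=\theta W^*+U$ with $U\sim N(0,1)$, and the unobserved $W^*$ lies in an observed interval $[\underline W,\overline W]$. The tested value is $\theta=1$.

### 1.3. Alternatives

In examples 1 and 2, we use the following selection mechanisms.

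**Definition 2** (Threshold selection). Fix a threshold $t$ in the outcome space, and draw $V\sim Q_{\theta_0}$. If $V\not\ge t$, set $Y=0$. Otherwise, set $Y=V$ or $Y=t$ by a fair coin toss. The distribution of $Y$ is denoted $P_{\theta_0,t}$.

In example 1 with $t=e_k$, a platform shows product $k$ first, and shows its whole catalogue to half of the buyers. In example 2, $t$ is a vector of minimum bids for participation, unknown to the analyst. Half of the participants bid the minimum, and the others bid their valuations.

Let $H_t:=\{u:v(u;\theta)\ge t\}$. The null hypothesis implies $\mathbb P(Y\ge t)\le Q_U(H_t)$. Under $P_{\theta_0,t}$, this inequality is violated by
$$
\Delta:=Q_{\theta_0}(V\ge t)-Q_\theta(V\ge t).
$$

**Assumption 1** (Reference accuracy). For each threshold $t$ under consideration, $\mathbb E[(\tilde Q(H_t)-Q_U(H_t))^2]\le K/n$.

An i.i.d. reference sample satisfies this with $K=1/4$. Halton and Sobol sequences satisfy it with a constant that depends on the sequence. In example 1, the *exact reference*, under which $v(u)$ is uniform on $\{0,1\}^d$, satisfies it with $K=0$.

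## 2. Power bounds for arbitrary discrepancies

### 2.1. Crossing mass

Draw $U_1,\dots,U_n$ from $Q_U$, independently of $\mathcal F$. The sample $V^{(n)}:=(v(U_j))_{j\le n}$ satisfies the null hypothesis, so $\mathbb P\{T_n(V^{(n)})>c\}\le\alpha$. Let $\kappa$ be an optimal plan for this sample, say the first optimal vertex in a fixed ordering. The *crossing mass* at $t$ is
$$
z(t):=\frac1n\sum_{j=1}^n\int\big|1_{H_t}(u)-1_{H_t}(U_j)\big|\,\kappa_j(du).
$$

**Proposition 1.** *Consider a transport test in model (1), under assumption 1. Suppose that the likelihood ratio $\ell:=dQ_{\theta_0}/dQ_\theta$ lies in $[\ell_0,2]$ on $\{v\ge t\}$, where $\ell_0\in[1/2,1]$. Then, for every $\varepsilon>0$, the power against $P_{\theta_0,t}^{\otimes n}$ is at most*
$$
\mathbb P\Big\{T_n(V^{(n)})>c\ \text{ or }\ z(t)<\frac{4\Delta}{\ell_0}+26\varepsilon\Big\}+\frac{K+1}{n\varepsilon^2}.
$$

The idea is as follows. Sampling noise forces the null plan to carry mass across the boundary of $H_t$, and the critical value must allow for the cost of doing so. Under the alternative, the same moves carry the excess mass out of $H_t$ at no additional cost.

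The proof does not use any particular value of the discrepancy, except its zeros. It remains to show that *every* plan crosses most boundaries.

### 2.2. Many inequalities

In example 1, alternative $k$ has true value $\theta_0=\theta+ae_k$ and threshold $t=e_k$. It violates the inequality $\mathbb P(Y_k=1)\le1/2$ by $a$. Let $\beta_k$ be the power against it, and let $\bar Y_k$ be the sample share of buyers of product $k$.

**Theorem 1.** *In example 1, fix $a\in(0,1/8)$ and $\rho\in(4a,1/2)$.*

*(i) There is a constant $C=C(a,\rho,K)$ such that, for all $n$ and $d$, every transport test satisfying assumption 1, and every $S\subseteq\{1,\dots,d\}$ with $|S|\le n$,*
$$
\sum_{k\in S}(\beta_k-\alpha)\le\frac{(1-\alpha)\log_2n}{1-h(\rho)}+C. \tag{2}
$$

*(ii) If $n\ge2^d/(\alpha a)^2$, the transport test with the binary discrepancy, the exact reference and the exact critical value has $\min_k\beta_k\ge1-e^{-na^2/2}$.*

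*(iii) The test that rejects when $\max_k\bar Y_k>1/2+\sqrt{\log(d/\alpha)/(2n)}$ is valid. It has the power guarantee of (ii) as soon as $n\ge2\log(d/\alpha)/a^2$.*

Fix a target power $\beta>\alpha$. Once $n$ exceeds a constant that does not depend on $d$, the right side of (2) is below $(\beta-\alpha)n$. Then only $O(\log n)$ alternatives can have $\beta_k\ge\beta$. For such $n$, power $\beta$ against all $d$ alternatives requires
$$
\log_2n\ \ge\ \frac{\beta-\alpha}{1-\alpha}\,\big(1-h(\rho)\big)\,d-O(1).
$$
The coefficient of $d$ tends to one as $\beta\to1$ and $a,\rho\to0$. In this regime, the exponent in (ii) is the best possible over all discrepancies.

**Remark 1.** Suppose that a valid test rejects when any of $L$ transport statistics exceeds its own critical value, and that each reference satisfies assumption 1. The proof then gives (2) with the right side multiplied by $L$. Thus, for large $n\ge d$, detecting all $d$ alternatives takes at least of order $d/\log n$ transport statistics.

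### 2.3. Local alternatives

In example 2, let $\theta_0=1+a_n$, with $a_n>0$ and $a_n\to0$. For each $t\in(0,1)^d$, the identified set under $P_{\theta_0,t}$ is $[1+a_n,\infty)$. The tested value is therefore at distance $a_n$ from it. Let $\beta_n(t)$ be the power against $P_{\theta_0,t}^{\otimes n}$.

**Theorem 2.** *In example 2, fix $d\ge3$.*

*(i) For each $\eta>0$, there is $b=b(\eta,d)>0$ with the following property. If $a_n\le bn^{-1/d}$, then every sequence of transport tests satisfying assumption 1 with fixed $K$ has*
$$
\limsup_{n\to\infty}\int_{[0,1]^d}\big(\beta_n(t)-\alpha\big)_+\,dt\le\eta.
$$

*(ii) If $a_nn^{1/d}\to\infty$, the transport test with the binary discrepancy, an i.i.d. reference sample and the exact critical value has $\beta_n(t)\to1$.*

*(iii) If $a_nn^{1/2}\to\infty$, a valid test based on $\sup_s\{n^{-1}\sum_j1\{Y_j\ge s\}-|H_s|\}$ has $\beta_n(t)\to1$.*

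*Convergence in (ii) and (iii) is uniform on compact subsets of $(0,1)^d$.*

By (i), for most thresholds, the confidence region contains a value at distance $bn^{-1/d}$ from the identified set with probability nearly $1-\alpha$ or more.

Now take $a_n=n^{-2/5}$. For each sequence of transport tests as in (i), there are thresholds $t_n\in[1/4,3/4]^d$ with $\limsup\beta_n(t_n)\le\alpha$. The test in (iii) rejects the same array with probability tending to one. Hence no discrepancy extends the maximal consistency theorem of LH to triangular arrays with i.i.d. rows.

## 3. Matching on covariates

### 3.1. General models

Consider any model from section 1.1, and a Borel set $A$ of outcomes. Suppose that a Borel selection $y^*(u,x)\in G(u,x)$ lies in $A$ whenever $G(u,x)$ meets $A$. Put
$$
g(u,x):=1_A(y^*(u,x)),\qquad \nu(x):=\int g(u,x)\,Q_U(du).
$$
The model implies $\mathbb P(Y\in A\mid X)\le\nu(X)$. We measure violations of this inequality in the sample by
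$$
\Delta_n(y):=\sup_H\frac1n\sum_{j=1}^n\big(1_A(y_j)-\nu(X_j)\big)1_H(X_j),
$$
where $H$ ranges over the half-spaces $\{x_k\le s\}$ and $\{x_k>s\}$.

**Assumption 2** (Reversibility). There is a constant $\Lambda$ such that, for all $i\ne j$ and every outcome $y$, some outcome $y'$ satisfies
$$
\delta\big((\tilde u_j,X_j),(y',X_i)\big)\le\Lambda\,\delta\big((\tilde u_i,X_i),(y,X_j)\big).
$$

For instance, let $\delta$ be a nondecreasing function of $\delta_1(u,y,x')+\delta_2(x,x')$. Suppose that $\delta_2$ is symmetric, and that $\delta_1\ge0$ vanishes when $y\in G(u,x')$. Then any $y'\in G(\tilde u_j,X_i)$ gives $\Lambda=1$. This covers the discrepancy that LH recommend and its truncations, as well as binning and other data-driven symmetric covariate costs.

**Theorem 3.** *Let the covariates be i.i.d. on $[0,1]^d$, $d\ge3$, with density at most $\bar f$. Suppose that $\tau\le\nu\le1-\tau$ for some $\tau>0$.*

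*(i) Consider transport tests with i.i.d. reference samples that satisfy assumption 2. There is $b=b(d,\bar f,\tau,\Lambda)>0$ such that, with probability tending to one, the test accepts some outcome vector $y$ with $\Delta_n(y)\ge bn^{-1/d}$.*

*(ii) The test that rejects whenever $\Delta_n(Y)>\sqrt{\log(2d/\alpha)/(2n)}$ is valid.*

The consistency theorem of LH says that samples which stay separated from the model are rejected. Theorem 3 limits how fast that separation may shrink. It is a statement about the acceptance region, and the vector $y$ depends on the covariates and the reference sample. The next result concerns power against i.i.d. alternatives.

### 3.2. Regression with interval-censored covariates

**Example 3 continued.** Let $X=(\underline W,\overline W,Z)$ be uniform on $[0,1]\times[2,3]\times[0,1]^{d-2}$, with $d\ge2$. The vector $Z$ holds any further exogenous variables, and $d=2$ gives the specification of LH. Their recommended discrepancy at $\theta=1$ is
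$$
\delta\big((u,x),(y,x')\big)=\operatorname{dist}\big(u,[y-\overline w',\,y-\underline w']\big)^2+(x-x')\hat\Sigma_X^{-1}(x-x')^\top, \tag{3}
$$
where $\hat\Sigma_X$ is the sample covariance matrix of the covariates. The parameter-free critical value replaces the first term with $(u-U'_j)^2$.

Let $\theta_0=1+a_n$, with $a_n>0$ and $a_n\to0$. Select $W^*=\overline W-(U-\lfloor U\rfloor)/\theta_0$, which lies in $[\underline W,\overline W]$. The observations are then i.i.d., with $Y=\theta_0\overline W+\lfloor U\rfloor$.

**Theorem 4.** *In this design, use discrepancy (3), an i.i.d. reference sample, and either the exact or the parameter-free critical value. The power tends to zero if $a_nn^{2/(3(d+1))}\to0$, and to one if $a_nn^{2/(3(d+1))}\to\infty$. A valid one-sided Kolmogorov–Smirnov test has power tending to one whenever $a_nn^{1/2}\to\infty$.*

Heuristically, a fraction of order $a_n$ of the observations must move a distance of order $a_n$, at total cost $a_n^3$. Both critical values have order $n^{-2/(d+1)}$. The exact critical value therefore yields no better rate than the parameter-free one. With the two interval endpoints as the only covariates, the rate is $n^{-2/9}$.

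## Discussion

A single transport statistic summarizes all the inequalities that a model implies, which is why it can be maximally consistent. In our examples, this summary has a large cost in power that no discrepancy removes. A practical response is to run the test of LH at level $\alpha/2$ alongside a maximum over simple inequalities at level $\alpha/2$. The combination remains valid, inherits maximal consistency under the conditions of LH, and has the rates of our competitors.

Our bounds do not cover critical values that depend on the outcomes, such as those obtained by permutation or moment selection. They concern particular selection mechanisms, and do not contradict the favorable simulations that LH report for other designs. We leave open the best rate in example 2 when $d=2$, and whether assumption 2 can be removed from theorem 3.

## Appendix A. Proofs of the main results

### Proof of Proposition 1

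Write $H:=H_t$ and $q:=Q_{\theta_0}(V\ge t)$. Let $\hat Q$ be the empirical distribution of the $U_j$.

*Step 1: coupling.* Given the $U_j$ and $\mathcal F$, treat the units independently as follows. Put $j$ in a set $R$ with probability $\frac12\ell(v(U_j))1_H(U_j)$. If $j\notin R$, put it in a set $B$ with probability $q/(2-q)$. Set $Y_j=v(U_j)$ on $R$, $Y_j=t$ on $B$, and $Y_j=0$ elsewhere.

The three cases have probabilities $q/2$, $q/2$ and $1-q$. Given $j\in R$, the outcome has distribution $Q_{\theta_0}(\cdot\mid V\ge t)$. Thus $Y$ has distribution $P_{\theta_0,t}^{\otimes n}$ and is independent of $\mathcal F$.

*Step 2: exchange.* We claim that $T_n(Y)\le T_n(V^{(n)})$ whenever
$$
|R|+|B|-n\tilde Q(H)\le\sum_{j\in R}\kappa_j(H^c). \tag{4}
$$
Let $\mu:=\sum_{j\notin R}\kappa_j$. By (4),
$$
\mu(H)=n\tilde Q(H)-|R|+\sum_{j\in R}\kappa_j(H^c)\ge|B|.
$$
Build a plan for $Y$ as follows. Each unit in $R$ keeps $\kappa_j$. Each unit in $B$ receives $\mu(\cdot\cap H)/\mu(H)$. What remains of $\mu$ is a nonnegative measure of mass $n-|R|-|B|$, which the other units share equally.

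Outcome $t$ is compatible with every point of $H$, and outcome $0$ with every point. Hence only the units in $R$ incur a cost, and it is their original cost. Since $\delta\ge0$, the claim follows.

*Step 3: probability of (4).* Let $x:=n^{-1}\sum_j1_H(U_j)\kappa_j(H^c)$. Since the $\kappa_j$ average to $\tilde Q$,
$$
z(t)=2x+\tilde Q(H)-\hat Q(H).
$$
Consider the four inequalities
$$
|\tilde Q(H)-Q_U(H)|\le\varepsilon,\qquad|\hat Q(H)-Q_U(H)|\le\varepsilon,
$$
$$
\frac{|R|+|B|}n\le q+\varepsilon,\qquad\frac1n\sum_{j\in R}\kappa_j(H^c)\ge\frac{\ell_0x}2-\varepsilon.
$$
By Chebyshev's inequality, the first fails with probability at most $K/(n\varepsilon^2)$. Each of the others concerns an average of independent variables in $[0,1]$, conditionally on the $U_j$ and $\mathcal F$ in the last case. Each therefore fails with probability at most $1/(4n\varepsilon^2)$.

When all four hold, the left side of (4) is at most $n(\Delta+2\varepsilon)$. The right side is at least $n\{\ell_0(z(t)-2\varepsilon)/4-\varepsilon\}$. As $\ell_0\ge1/2$, (4) then follows from $z(t)\ge4\Delta/\ell_0+26\varepsilon$. Step 2 gives the result. ∎

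### Proof of Theorem 1

*Part (i).* Choose $\varepsilon>0$ such that $(1-3\varepsilon)\rho>4a+26\varepsilon$, and let
$$
m:=\left\lceil\frac{\log_2(n/\varepsilon^2)}{1-h(\rho)}\right\rceil.
$$
Call $k\in S$ *exceptional* if $z(e_k)<4a+26\varepsilon$. We show that, with high probability, fewer than $m$ coordinates are exceptional.

Fix $I\subseteq S$ with $|I|=m$. For $w\in\{0,1\}^I$, let $N(w)$ be the set of $u$ such that the subvector $v_I(u)$ differs from $w$ in at most $\rho m$ coordinates. A Hamming ball of this radius has at most $2^{mh(\rho)}$ points. The average of $\tilde Q(N(w))$ over $w$ is therefore at most
$$
2^{-m(1-h(\rho))}\le\varepsilon^2/n.
$$
Call $w$ *heavy* if $\tilde Q(N(w))>\varepsilon/n$. At most a fraction $\varepsilon$ of the vectors $w$ are heavy.

Given $\mathcal F$, the vectors $v_I(U_j)$ are i.i.d. and uniform. Apply Hoeffding's inequality and a union bound over $I$. Outside an event of probability at most $n^me^{-2n\varepsilon^2}$, for every $I$, at most $2\varepsilon n$ units have a heavy vector.

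Since $\kappa_j\le n\tilde Q$, each remaining unit has $\kappa_j(N(v_I(U_j)))\le\varepsilon$. It follows that
$$
\sum_{k\in I}z(e_k)\ge(1-2\varepsilon)(1-\varepsilon)\rho m>(4a+26\varepsilon)m.
$$
So no set $I$ of size $m$ consists only of exceptional coordinates.

Apply proposition 1 with $\ell_0=1$ and $\Delta=a$, and sum over $k\in S$. Let $m':=\min(m,|S|)$. The null sample is rejected with probability at most $\alpha$, and $|S|\le n$, so
$$
\sum_{k\in S}\beta_k\le m'+\alpha(|S|-m')+n^{m+1}e^{-2n\varepsilon^2}+\frac{K+1}{\varepsilon^2}.
$$
The third term is bounded in $n$ because $m=O(\log n)$. This proves (2).

For remark 1, note that the coupling in proposition 1 does not involve the plan, so it serves all $L$ statistics at once. At most $Lm$ coordinates are exceptional for some statistic, and the error terms are multiplied by at most $L$.

*Part (ii).* With the binary discrepancy, $T_n(y)$ is nondecreasing in $y$. Hence $\tilde T_n$ is at most the total variation distance between the empirical distribution of the $v(U_j')$ and the uniform distribution on $\{0,1\}^d$. By the Cauchy–Schwarz inequality, this distance has mean at most $\frac12\sqrt{2^d/n}$. Markov's inequality gives $c\le a/2$.

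Any mass sent from a buyer of product $k$ to a point outside $H_{e_k}$ has unit cost. So $T_n(Y)\ge\bar Y_k-1/2$, and Hoeffding's inequality gives the power bound.

*Part (iii).* Under the null, $\bar Y_k\le n^{-1}\sum_jv_k(U_j)$ for every selection. Hoeffding's inequality and a union bound give validity. Under the stated condition, the rejection threshold is at most $1/2+a/2$, and the power bound follows as in (ii). ∎

### Proof of Theorem 2

*Part (i).* We may assume $\eta<1$. Lemma 2, applied with $\eta/2$, and Fubini's theorem give $\gamma=\gamma(\eta,d)>0$ such that
$$
\limsup_n\int_{[0,1]^d}\mathbb P\{z(t)<\gamma n^{-1/d}\}\,dt\le\eta. \tag{5}
$$
The likelihood ratio is $\ell(v)=(1+a_n)^d\prod_kv_k^{a_n}$. For large $n$, we have $\ell\le1+2da_n\le2$, and hence $\Delta\le2da_n$. Also, $\ell\ge1/2$ on $H_t$ whenever $\prod_kt_k^{a_n}\ge1/2$. The thresholds that fail this condition have measure tending to zero.

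Set $b:=\gamma/(32d)$ and $\varepsilon:=\gamma n^{-1/d}/52$. Then $8\Delta+26\varepsilon\le\gamma n^{-1/d}$, and $n\varepsilon^2\to\infty$ because $d\ge3$. Proposition 1 with $\ell_0=1/2$ gives
$$
\beta_n(t)\le\alpha+\mathbb P\{z(t)<\gamma n^{-1/d}\}+o(1),
$$
uniformly over the remaining thresholds. Integrate and use (5).

*Part (ii).* By monotonicity, $\tilde T_n=T_n(U_1',\dots,U_n')$. The deficiency form of Hall's theorem gives
$$
\tilde T_n=\max_{J\subseteq\{1,\dots,n\}}\Big\{\frac{|J|}n-\tilde Q\Big(\bigcup_{j\in J}H_{U'_j}\Big)\Big\}.
$$
Each union is an upper set that contains at least $|J|$ of the $U_j'$. Lemma 3, applied to both samples, gives $\mathbb E\tilde T_n\le Cn^{-1/d}$. Hence $c\le\mathbb E[\tilde T_n\mid\mathcal F]/\alpha=O_P(n^{-1/d})$.

Under the alternative,
$$
T_n(Y)\ge\frac1n\sum_j1\{Y_j\ge t\}-\tilde Q(H_t)=\Delta+O_P(n^{-1/2}),
$$
where $\Delta=\prod_k(1-t_k^{1+a_n})-\prod_k(1-t_k)$. On compact subsets of $(0,1)^d$, the ratio $\Delta/a_n$ is bounded away from zero. The result follows.

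*Part (iii).* Under the null, $Y_j\le U_j$, so the statistic is at most its value at $Y=U$. The $1-\alpha$ quantile of that value is thus a valid critical value. It is $O(n^{-1/2})$ because orthants form a Donsker class. Under the alternative, taking $s=t$ shows that the statistic is at least $\Delta+O_P(n^{-1/2})$. ∎

### Proof of Theorem 3

Given the covariates, the variables $g(U_j,X_j)-\nu(X_j)$ are independent and centered, with ranges of length one. Sort the units by each coordinate, in both directions. Hoeffding's maximal inequality gives
$$
\mathbb P\Big\{\sup_H\frac1n\sum_j\big(g(U_j,X_j)-\nu(X_j)\big)1_H(X_j)>\varepsilon\Big\}\le2d\,e^{-2n\varepsilon^2}. \tag{6}
$$
Under the null, $1_A(Y_j)\le g(U_j,X_j)$, which proves (ii). The bound (6) also holds with the summands negated, and with $\tilde u_j$ in place of $U_j$. We now prove (i).

*Step 1: an accepted null sample.* Define $r$ by $n\bar f(2r)^d=1/8$. Call a unit *isolated* if no other covariate vector is within sup-norm distance $r$ of its own. The number of units within distance $r$ of an earlier unit is stochastically dominated by a binomial variable with parameters $(n,1/8)$. The same holds for later units. So at least $n/2$ units are isolated, with probability tending to one.

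Draw a fresh latent sample $U'$, and set $y^0_j:=y^*(U_j',X_j)$. Let $J$ be the set of isolated units with $g(U'_j,X_j)=1$ and $g(\tilde u_j,X_j)=0$. Given the covariates, isolated units enter $J$ independently, each with probability $\nu(X_j)(1-\nu(X_j))\ge\tau/2$. Hence $|J|\ge\tau n/5$ with probability tending to one.

Conditionally on $\mathcal F$, the sample $y^0$ is accepted with probability at least $1-\alpha$. Thus, with probability tending to one over $\mathcal F$, some realization has both $T_n(y^0)\le c$ and $|J|\ge\tau n/5$. Fix it. Let $\sigma$ be an optimal permutation, and let $c_j$ be the cost that unit $j$ pays under $\sigma$.

*Step 2: a half-space.* Let $J_H$ be the set of $j\in J$ such that $X_j\in H$ and either $\sigma(j)=j$ or $X_{\sigma(j)}\notin H$. Draw $H$ by choosing its coordinate, its orientation and its cutoff in $[0,1]$ uniformly. By isolation, each $j\in J$ belongs to $J_H$ with probability at least $r/(2d)$. Hence some $H$ has $|J_H|\ge\tau nr/(10d)$.

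Let $I$ consist of the $\lfloor|J_H|/(1+\Lambda)\rfloor$ units of $J_H$ with the smallest costs $c_j$.

*Step 3: exchange.* Define an outcome vector $y$ and an assignment of reference points as follows.

- A unit $j\in I$ keeps the outcome $y_j^0$ and the reference point $\sigma(j)$.
- If $j\in I$ and $\sigma(j)\ne j$, unit $\sigma(j)$ receives reference point $j$. It takes the outcome given by assumption 2, at cost at most $\Lambda c_j$.
- Every other unit $i$ receives its own reference point and the outcome $y^*(\tilde u_i,X_i)$, at zero cost.

The swaps are disjoint, because the units of $I$ lie in $H$ and their partners are distinct units outside $H$. So the assignment is a permutation, and
$$
nT_n(y)\le(1+\Lambda)\sum_{j\in I}c_j\le\sum_{j\in J_H}c_j\le nT_n(y^0)\le nc.
$$
For each unit in $H$, we have $1_A(y_j)=g(\tilde u_j,X_j)+1_I(j)$. The negated form of (6) gives $\Delta_n(y)\ge|I|/n-O_P(n^{-1/2})$. Since $|I|/n$ is at least a constant multiple of $n^{-1/d}$ and $d\ge3$, this proves (i). ∎

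### Proof of Theorem 4

We use theorems 1 and 2 of Ledoux and Zhu (2021). Let $\mu_n$ be the empirical distribution of $n$ independent draws from the standard Gaussian distribution $\mu$ on $\mathbb R^k$, and let $W_2$ be the quadratic Wasserstein distance. Then
$$
\mathbb EW_2^2(\mu_n,\mu)=\begin{cases}O((\log n)^2/n),&k=2,\\ O(n^{-2/k}),&k\ge3.\end{cases} \tag{7}
$$
These bounds pass to Lipschitz images of $\mu$. Such images include the univariate Gaussian distribution, and products of Gaussian and uniform distributions.

Write $r_n:=n^{-1/(d+1)}$ and $a:=a_n$. With probability tending to one, the eigenvalues of $\hat\Sigma_X^{-1}$ lie in $[1,24]$. We work on this event.

*Step 1: the critical values have order $r_n^2$.* Both $\tilde T_n$ and its parameter-free counterpart are at most $24$ times the squared $W_2$ distance between the empirical distributions of $(\tilde u_i,X_i)$ and $(U'_j,X_j)$. By (7) and the triangle inequality, they are $O_P(r_n^2)$.

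For a lower bound, select $y_j=\overline W_j+U_j'$, and let $\sigma$ be optimal for this sample. Put $s_j:=U'_j-\tilde u_{\sigma(j)}$ and $\xi_j:=\|X_j-X_{\sigma(j)}\|$. Unit $j$ pays at least $(s_j)_+^2+\xi_j^2$. The Cauchy–Schwarz inequality and the identity $s_+=(|s|+s)/2$ give
$$
\sqrt{\tilde T_n}\ge\frac1{2n}\sum_j\big((s_j)_++\xi_j\big)\ge\frac1{4n}\sum_j\big(|s_j|+\xi_j\big)-\frac1{4n}\Big|\sum_j(U_j'-\tilde u_j)\Big|.
$$
The last term is $O_P(n^{-1/2})=o_P(r_n)$.

Fix $\lambda>0$. The probability that some $(\tilde u_i,X_i)$ lies within sup-norm distance $\lambda r_n$ of $(U'_j,X_j)$ is at most $(2\lambda)^{d+1}+2\lambda r_n$, where the second term accounts for $i=j$. By Markov's inequality, with probability at least $1-2(2\lambda)^{d+1}-o(1)$, at least half of the units have no such neighbor. In that case, $\sqrt{\tilde T_n}\ge\lambda r_n/8-o_P(r_n)$. Since $\lambda$ is arbitrary, $1/\tilde T_n=O_P(r_n^{-2})$.

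A conditional $1-\alpha$ quantile $c$ of a variable $T$ satisfies
$$
\mathbb P(c>s)\le\mathbb P(T>s)/\alpha,\qquad \mathbb P(c<s)\le\mathbb P(T<s)/(1-\alpha).
$$
So both critical values satisfy $c=O_P(r_n^2)$ and $1/c=O_P(r_n^{-2})$.

*Step 2: upper bound on the statistic.* Let $J_m:=\{j:\lfloor U_j\rfloor=m\}$. For $j\in J_m$ and $a\le1/3$,
$$
[m+3a,\,m+1]\subseteq[Y_j-\overline W_j,\,Y_j-\underline W_j]\subseteq[m+2a,\infty). \tag{8}
$$
Let $\pi$ be the permutation for which $\tilde u_{\pi(j)}$ has the same rank among the reference draws as $U_j$ has among the latent variables. Assign the reference points in $\pi(J_m)$ to the units in $J_m$ so as to minimize the total squared covariate distance. Fix $\omega\in(2/(d+1),2/d)$, and note that $\omega<1$.

By (8), whichever unit of $J_m$ receives reference point $\pi(j)$, the first term of (3) is at most
$$
2(\tilde u_{\pi(j)}-U_j)^2+2(m+3a-U_j)_+^2.
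$$
The average of the first summand has mean $O(n^{-\omega})$ by (7), since matching by rank is optimal on the line. The second has mean $O(a^3)$, because $U-\lfloor U\rfloor$ has a bounded density.

Conditionally on the $U_j$ and the $\tilde u_i$, each of the lists $(X_j)_{j\in J_m}$ and $(X_i)_{i\in\pi(J_m)}$ is i.i.d. and uniform. By (7) and the triangle inequality, the expected total squared distance of their optimal matching is at most $C|J_m|^{1-\omega}$. With $p_m:=\mathbb P(\lfloor U\rfloor=m)$, Jensen's inequality bounds the expected average over all units by
$$
\frac Cn\sum_m(np_m)^{1-\omega}=O(n^{-\omega}).
$$
Thus $T_n(Y)=O_P(a^3)+o_P(r_n^2)$. If $a^3=o(r_n^2)$, step 1 shows that the power tends to zero.

*Step 3: lower bound on the statistic.* By (8), a unit with $U_j\ge0$ pays at least $a^2$ unless its reference draw exceeds $a$. The share of such units is $1/2+O_P(n^{-1/2})$. The share of reference draws above $a$ is $1-\Phi(a)+O_P(n^{-1/2})$. Hence
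$$
T_n(Y)\ge a^2\big(\Phi(a)-1/2-O_P(n^{-1/2})\big).
$$
If $a^3/r_n^2\to\infty$, then $an^{1/2}\to\infty$, and the power tends to one by step 1.

*Step 4: the competitor.* Under the null, $Y_j-\overline W_j\le U_j$. The classical one-sided Kolmogorov–Smirnov critical value, which is $O(n^{-1/2})$, is therefore valid for
$$
\sup_s\Big\{\frac1n\sum_j1\{Y_j-\overline W_j\ge s\}-(1-\Phi(s))\Big\}.
$$
Under the alternative, take $s=2a$. By (8), the statistic is at least $\Phi(2a)-1/2-O_P(n^{-1/2})$. ∎

## Appendix B. Supporting lemmas

**Lemma 1.** *For each $\eta\in(0,1)$ there is $\gamma_1=\gamma_1(\eta,d)>0$ with the following property. Let $F\subseteq[0,1]^d$ be a Borel set with $|F|\ge\eta$, and let $\mathcal C\subseteq[-1,1]^d$ be a closed convex set containing $0$. Then $|F\cap(x+\mathcal C)|\ge\gamma_1|\mathcal C|$ for some $x\in F$.*

*Proof.* Let $N:=\lceil(3^d+1)/\eta\rceil$. For $w\in\mathcal C/N$, the sets $F-iw$, $i=1,\dots,N$, lie in $[-1,2]^d$. Their measures sum to at least $3^d+1$. Bonferroni's inequality gives
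$$
\sum_{i<j}|F\cap(F-(j-i)w)|\ge1.
$$
For $1\le m\le N$, convexity gives $m\mathcal C/N\subseteq\mathcal C$, so
$$
\int_{\mathcal C/N}|F\cap(F-mw)|\,dw=m^{-d}\int_F|F\cap(x+m\mathcal C/N)|\,dx\le\int_F|F\cap(x+\mathcal C)|\,dx.
$$
Integrating the first display over $w$ yields $\binom N2\int_F|F\cap(x+\mathcal C)|\,dx\ge N^{-d}|\mathcal C|$. Since $|F|\le1$, we can take $\gamma_1=N^{-d-2}$. ∎

**Lemma 2** (Every plan crosses most thresholds). *In example 2, let $d\ge3$. For each $\eta\in(0,1)$ there is $\gamma=\gamma(\eta,d)>0$ such that, for every sequence of discrepancies and references,*
$$
\limsup_n\mathbb P\Big\{\big|\{t\in[0,1]^d:z(t)<\gamma n^{-1/d}\}\big|\ge\eta\Big\}\le\eta.
$$

*Proof.* Define $r$ by $n(2r)^d=\eta^2/16$. Let $\gamma_1:=\gamma_1(\eta/(4d),d)$ and $M:=\lceil2\log(4d)/(\gamma_1r)\rceil$. For $k\le d$ and $s=\pm1$, define a slab and its trimmed version by
$$
\mathcal C_{k,s}:=\{w:\ 0\le sw_k\le r,\ -1\le w_l\le0\text{ for }l\ne k\},
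$$
$$
\mathcal C'_{k,s}:=\{w:\ 0<sw_k\le r,\ -1\le w_l\le-r\text{ for }l\ne k\}.
$$
We have $|\mathcal C_{k,s}|=r$ and $|\mathcal C_{k,s}\setminus\mathcal C'_{k,s}|\le dr^2$. Given thresholds $t^1,\dots,t^M$, let $D$ be the set of $x\in[0,1]^d$ such that each of the $2d$ sets $x+\mathcal C'_{k,s}$ contains one of the thresholds.

*Step 1: separation.* If $x\in D$ and $\|u-x\|_\infty>r$, then some $H_{t^i}$ contains exactly one of $x$ and $u$.

Indeed, suppose first that $u_k<x_k-r$ for some $k$. A threshold $t\in x+\mathcal C'_{k,-1}$ then has $t\le x$ and $t_k>u_k$. Otherwise, $u_l\ge x_l-r$ for all $l$, and $u_k>x_k+r$ for some $k$. A threshold $t\in x+\mathcal C'_{k,1}$ then has $t\le u$ and $t_k>x_k$.

*Step 2: two likely events.* Let $O$ be the union of the cubes $\{u:\|u-U_j\|_\infty\le r\}$. Since the $U_j$ are uniform and independent of $\tilde Q$, we have $\mathbb E\tilde Q(O)\le\eta^2/16$. So $\tilde Q(O)\le\eta/16$ with probability at least $1-\eta$.

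Each set $D$ is a fixed Boolean combination of $2dM$ boxes. As the thresholds vary, these sets therefore pick out at most $(n+1)^{4d^2M}$ subsets of any $n$ points. Let $\hat Q$ be the empirical distribution of the $U_j$. The Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, theorem 12.5) gives
$$
\mathbb P\Big\{\sup_D\big|\hat Q(D)-|D|\big|>\eta/16\Big\}\le8(n+1)^{4d^2M}e^{-n(\eta/16)^2/32}.
$$
This tends to zero, because $M=O(n^{1/d})$.

So, with probability at least $1-\eta-o(1)$, step 1 shows that all choices of thresholds satisfy
$$
\sum_{i=1}^Mz(t^i)\ge\hat Q(D)-\tilde Q(O)\ge|D|-\eta/8. \tag{9}
$$

*Step 3: choice of thresholds.* Let $E\subseteq[0,1]^d$ be any Borel set with $|E|\ge\eta$. For each slab, the set
$$
F:=\{x\in E:|E\cap(x+\mathcal C_{k,s})|<\gamma_1r\}
$$
has measure below $\eta/(4d)$, since otherwise lemma 1 applied to $F$ gives a contradiction. Once $dr\le\gamma_1/2$, a set of points $x$ of measure at least $\eta/2$ therefore satisfies $|E\cap(x+\mathcal C'_{k,s})|\ge\gamma_1r/2$ for all $k$ and $s$.

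Draw $t^1,\dots,t^M$ independently and uniformly from $E$. Each such $x$ fails to belong to $D$ with probability at most $2d\,e^{-M\gamma_1r/2}\le1/2$. Hence some thresholds in $E$ give $|D|\ge\eta/4$.

By (9), one of these thresholds has $z(t^i)\ge\eta/(8M)$. For large $n$, this is at least $\gamma n^{-1/d}$, with $\gamma$ depending only on $\eta$ and $d$. On the event of step 2, every set of measure at least $\eta$ thus contains a threshold with $z(t)\ge\gamma n^{-1/d}$, which proves the lemma. ∎

A set $A\subseteq[0,1]^d$ is an *upper set* if $x\in A$ and $x'\ge x$ imply $x'\in A$. The order in the next lemma is known (see Han, 2021). We include a short proof.

**Lemma 3.** *Let $\hat Q$ be the empirical distribution of $n$ independent uniform draws from $[0,1]^d$, $d\ge3$. Then $\mathbb E\sup_A\big|\hat Q(A)-|A|\big|\le Cn^{-1/d}$, where $A$ ranges over closed upper sets and $C$ depends only on $d$.*

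*Proof.* Classify each half-open dyadic cube of side $2^{-l}$ as inside $A$, outside $A$, or straddling. If a cube meets $A$, its translate by $2^{-l}(1,\dots,1)$ is inside. So each diagonal contains at most one straddling cube, and there are at most $s_l:=d2^{l(d-1)}$ such cubes.

At level $l$, only the children of straddling cubes need to be classified, and there are at most $2s_l$ of them. Hence there are at most $3^{4s_l}$ classifications up to level $l$.

Let $B_l$ be the union of the inside cubes of level $l$ that have no inside parent, and let $S_l$ be the union of the straddling cubes. Both have measure at most $2d2^{-l}$. Bernstein's inequality and a union bound show that the expected supremum over $A$ of the deviation of $\hat Q$ on either set is at most
$$
C\Big(\sqrt{2^{-l}s_l/n}+s_l/n\Big).
$$
Choose $L$ with $2^L\le n^{1/d}<2^{L+1}$. The set $A\cap[0,1)^d$ contains the disjoint union $\bigcup_{l\le L}B_l$, and is contained in its union with $S_L$. Since $d\ge3$, the displayed bounds increase geometrically in $l$, and their sum up to $L$ is $O(n^{-1/d})$. Finally, $|S_L|=O(n^{-1/d})$. ∎
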